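\documentclass[11pt,oneside,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Sd}{\mathbb{S}_{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{\ensuremath{(\mathbf{A}_{\mathbf{#1}})}}

\title{An Elementary Proof of the Bahadur--Kiefer Representation of Multivariate Quantile Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahidar-Coutrix and Berthet showed that the empirical process indexed by half-spaces approximates the directional quantile process of a law on $\R^d$ at the almost sure rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. We give a short self-contained proof under their assumptions. One symmetrization inequality, used at the two sample sizes $n$ and $(\log n)^2$, replaces Talagrand's inequality, the entropy bounds and the law of the iterated logarithm for Vapnik--Chervonenkis classes. Their theorem also contains a tail bound, which is false as printed, already for the uniform law on $[0,1]$. The same proof gives a corrected bound, of optimal order at polynomially small probabilities.
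\end{abstract}

\section{Introduction}

\subsection{Short presentation}

Consider independent observations $X_1,X_2,\dots$ from a law $P$ on $\R^d$. Each direction $u$ gives a projected sample and its quantile of order $\alpha$. As $u$ runs over the sphere these quantiles draw the empirical quantile surface studied by Ahidar-Coutrix and Berthet \cite{AB}. Their main result, \cite[Theorem 3.3]{AB}, bounds the error $R_n$ made in linearizing these surfaces, uniformly in $(u,\alpha)$. It has three assertions: $R_n\to0$ almost surely, a tail bound for $R_n$, and the almost sure rate
\[
b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\]
We prove the two almost sure assertions exactly as stated there. The tail bound cannot be proved as stated. We give a counterexample and prove a corrected version.

Section 2 fixes notation and assumptions, and Section 3 contains the statements. The main theorem is proved in Sections 4.1 and 4.2, and the counterexample in Section 4.3. The appendix holds a counting lemma and two textbook inequalities.

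\subsection{Earlier proofs}

A Bahadur--Kiefer bound needs two estimates on the empirical process. The local one concerns thin bands between parallel hyperplanes. The global one is a law of the iterated logarithm over all half-spaces, as in \cite{KD,Alex}.

In \cite{AB} the local estimate comes from Talagrand's inequality and a moment bound based on covering numbers. The global one is quoted from Alexander \cite{Alex}. Consistency and a law of the iterated logarithm for the quantile surfaces are established first, through a study of the minimal mass of bands and of the number of observations on a hyperplane.

The closest later work is by Ahidar-Coutrix \cite{AC}, who measures bands by their mass and obtains a short deterministic reduction. That paper recovers the rate $b_n$ without an upper bound on the projected densities. It also gives finite-sample bounds and exact constants on the probability scale. Its two estimates still rest on entropy bounds and concentration of suprema. In particular, its law of the iterated logarithm uses the inequalities of Bousquet and L\'evy--Ottaviani.

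\subsection{One inequality at two sample sizes}

The local estimate follows from the elementary relative deviation inequality of Vapnik and Chervonenkis \cite{VC,AST}. Applied directly to half-spaces, this inequality gives $\sqrt{\log n}$ where $\sqrt{\log\log n}$ is needed, and so misses $b_n$.

Our point is that it nevertheless contains the global estimate. At sample size $(\log n)^2$ it yields a family of $(\log n)^{O(1)}$ half-spaces that approximate all others up to mass $O(1/\log n)$. At sample size $n$ it shows that this approximation changes the empirical process by $O(1)$. A union bound over the family costs $\sqrt{\log\log n}$, which is just what the theorem allows. No entropy integral and no concentration inequality for suprema is then needed. We also need no preliminary result on empirical quantiles, since we trap them between two explicit points.

The individual devices are known. Our proof of the relative deviation inequality is a variant of Portier's proof by Jensen's inequality \cite{Por}. We square the ratio, so that one convex function handles both tails. Building a finite approximation from a random sample goes back to Dudley \cite{Dud}; see also \cite{HW}. Catoni \cite[Section 5]{Cat}, following Audibert, used relative bounds and one approximation step to turn $\log n$ into $\log\log n$ in classification bounds. Trapping a quantile by monotonicity is classical on the line \cite{Bah,Gho}. The price of our shortcut is a larger constant, of order $d^{3/4}$ against $\sqrt d$ in \cite[Corollary 2.2]{AC}. The theorem of \cite{AB} does not specify this constant.

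\section{From directional quantiles to the remainder}

\subsection{Quantile surfaces}

Let $\Sd$ be the unit sphere of $\R^d$, $d\ge1$, and let $\Delta=[\alpha^-,\alpha^+]\subset[1/2,1)$. Denote by $\cH$ the class of half-spaces
\[
H(u,y)=\{x\in\R^d:\langle x,u\rangle\le y\},\qquad u\in\Sd,\ y\in\R.
\]
Put $P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$ and $\Lambda_n=\sqrt n(P_n-P)$. With $F_u(y)=P(H(u,y))$ and $F_{n,u}(y)=P_n(H(u,y))$, the directional quantiles are
\[
Y(u,\alpha)=\inf\{y:F_u(y)\ge\alpha\},\qquad Y_n(u,\alpha)=\inf\{y:F_{n,u}(y)\ge\alpha\}.
\]
The quantile surface seen from $O\in\R^d$ consists of the points $O+(Y(u,\alpha)-\langle O,u\rangle)u$, and its empirical version uses $Y_n$. The shift $\langle O,u\rangle$ cancels in the difference. We therefore omit $O$, and all bounds below are uniform in $O$.

\subsection{Assumptions}

The following conditions are those of \cite{AB}.

\medskip
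\noindent\cond{1} Each $F_u$ has a continuous density $f_u$ on $F_u^{-1}(\Delta)$, and $h(u,\alpha)=f_u(Y(u,\alpha))$ satisfies $0<m\le h\le M<\infty$ on $\Sd\times\Delta$.

\medskip
\noindent The other two involve the nondecreasing function
\[
\rho(\gamma)=\sup_{|\eps|<\gamma}\ \sup_{u\in\Sd,\,\alpha\in\Delta}\big|F_u(Y(u,\alpha)+\eps)-\alpha-h(u,\alpha)\eps\big|.
\]
\cond{2} As $\gamma\to0$, $\rho(\gamma)=o\big(\gamma/\sqrt{\log\log(1/\gamma)}\big)$.

\medskip
\noindent\cond{3} As $\gamma\to0$, $\rho(\gamma)=o\big(\gamma^{3/2}\sqrt{\log(1/\gamma)/\log\log(1/\gamma)}\big)$.

\medskip
Taking $\eps=0$ shows that $F_u(Y(u,\alpha))=\alpha$ under \cond{2}. Write $\|\cdot\|_T$ for the supremum norm over $T$, and define
\[
\E_n(u,\alpha)=\Lambda_n\big(H(u,Y(u,\alpha))\big),\qquad
R_n=\Big\|\sqrt n(Y_n-Y)+\frac{\E_n}{h}\Big\|_{\Sd\times\Delta}.
\]

\section{Results}

\subsection{The main result}

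For $t>0$ let
\[
a_n(t)=\sqrt n\,\rho\big(\sqrt{t/n}\big)\ \vee\ \frac{(\log n)^{1/2}\,t^{1/4}}{n^{1/4}}.
\]

\begin{theorem}[Bahadur--Kiefer representation]\label{main}
Assume \cond{1} and \cond{2}. Then
\begin{equation}\label{as0}
\lim_{n\to\infty}R_n=0\quad a.s.
\end{equation}
For every $\theta>0$ there are $c_\theta=c_\theta(m,d)$ and $n_\theta=n_\theta(m,d,\rho)$ such that, for $n\ge n_\theta$,
\begin{equation}\label{tail}
\P\big(R_n\ge c_\theta\,a_n(c_\theta t)\big)\le e^{-\theta t},\qquad \log\log n\le t\le\log n.
\end{equation}
If \cond{3} also holds, then
\begin{equation}\label{rate}
\limsup_{n\to\infty}\frac{R_n}{b_n}\le\frac{8(16d+36)^{3/4}}{m}\quad a.s.
\end{equation}
\end{theorem}

The proof uses \cond{1} only through $h\ge m$. It allows ties among the projected observations.

\subsection{On the tail bound}

In place of \eqref{tail}, \cite[Theorem 3.3]{AB} asserts that for every $\theta>0$, some $c_\theta$ and all large $n$,
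\begin{equation}\label{printed}
\P\big(R_n\ge c_\theta\,a_n(\log\log n)\big)\le n^{-\theta}.
\end{equation}
This pairs the threshold at one end of the range in \eqref{tail} with the probability at the other end. The two are incompatible.

\begin{proposition}[Lower bound]\label{lower}
Let $d=1$, let $P$ be uniform on $[0,1]$ and let $\Delta=[1/2,3/4]$. For all large even $n$,
\[
\P\big(R_n\ge n^{-1/4}(\log n)^{3/4}\big)>n^{-9}.
\]
\end{proposition}

In this example $h=1$ and $\rho(\gamma)=0$ for $\gamma\le1/4$. All three assumptions hold, and
\[
a_n(\log\log n)=b_n=o\big(n^{-1/4}(\log n)^{3/4}\big)
\]
for large $n$. Hence \eqref{printed} fails for $\theta\ge9$, whatever $c_\theta$ is. For such $\theta$ the order $n^{-1/4}(\log n)^{3/4}$, given by \eqref{tail} at $t=\log n$, cannot be improved.

\begin{remark}
The probability $n^{-\theta}$ can be kept at $t=\log\log n$ after localization. Proposition \ref{rel} and Steps II and III below give, for $n\ge n_\theta$,
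\[
\P\Big(R_n\ge c_\theta\,a_n(c_\theta\log\log n),\ \|\E_n\|_{\Sd\times\Delta}\le\sqrt{\log\log n}\Big)\le n^{-\theta}.
\]
A constant inside $\rho$ is absent from \eqref{printed}, but the argument of \cite{AB} produces one too; see Remark 4.1 there.
\end{remark}

\begin{remark}
In \cite{AB}, $n_\theta$ is said to depend on $(m,M,d)$ only, but dependence on $\rho$ is unavoidable. Take $d=1$, $\Delta=[1/2,3/4]$ and, for a given large $n$, the uniform law on $[0,\frac34+n^{-2}]\cup[3,\frac{13}4-n^{-2}]$. Then $m=M=1$, $\rho$ vanishes near $0$, and $\rho(\gamma)\le\gamma$ for all $\gamma$. The thresholds above are thus $O(\sqrt{\log n})$. Yet with probability tending to $1/2$, fewer than $3n/4$ observations fall in the first interval, and then $Y_n(1,3/4)\ge3$ and $R_n\ge\sqrt n$.
\end{remark}

\section{Proofs}

\subsection{Preliminary to the proof of the main theorem}

Fix $\theta>0$ and set
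\[
K=4(4d+7+\theta),\qquad L_n=K\log n,\qquad \cD=\{H\setminus H':H,H'\in\cH\}.
\]
Let $\Omega_n$ be the event that
\begin{equation}\label{omega}
\Lambda_n(D)^2\le L_n\big(P_n(D)+P(D)\big)\quad\text{for all }D\in\cD.
\end{equation}
Expectation is written $\Ex$. For measurability see Remark \ref{meas}.

\begin{proposition}[Relative deviations]\label{rel}
For every law $P$ and every $n\ge3$, $\P(\Omega_n^c)\le n^{-\theta-2}$.
\end{proposition}

\begin{proof}
For $p,q\ge0$, with $0/0=0$, the function
\[
\varphi(p,q)=\frac{(p-q)^2}{p+q}=q-3p+\frac{4p^2}{p+q}
\]
is convex in $q$. Let $X'_1,\dots,X'_n$ be an independent copy of the sample, with empirical measure $P'_n$. Let $v(D)$ be the vector $(\ind_D(X_i)-\ind_D(X'_i))_{i\le n}$, scaled to Euclidean length one unless it is zero. Since $(\ind_D(X_i)-\ind_D(X'_i))^2\le\ind_D(X_i)+\ind_D(X'_i)$, we have
\[
n\varphi(P_n(D),P'_n(D))\le\Big(\sum_i v_i(D)\Big)^2.
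\]
Exchanging $X_i$ and $X'_i$ preserves the joint law and changes the sign of $v_i(D)$ for every $D$. So Jensen's inequality in the second sample gives, with independent uniform signs $\tau_i$,
\[
\Ex\sup_{D\in\cD}e^{n\varphi(P_n(D),P(D))/4}
\le\Ex\sup_{D\in\cD}e^{(\sum_i v_i(D))^2/4}
=\Ex\sup_{D\in\cD}e^{(\sum_i\tau_iv_i(D))^2/4}.
\]
Given both samples, $v(D)$ takes at most $(2n+1)^{2d+2}$ values, by Lemma \ref{count}. For a fixed value $v$ and an independent standard normal $G$,
\[
\Ex\,e^{(\sum_i\tau_iv_i)^2/4}=\Ex\,e^{G\sum_i\tau_iv_i/\sqrt2}
=\Ex\prod_i\cosh\frac{Gv_i}{\sqrt2}\le\Ex\,e^{G^2/4}=\sqrt2.
\]
Bound the last supremum by a sum and apply Markov's inequality:
\[
\P(\Omega_n^c)\le\sqrt2\,(2n+1)^{2d+2}e^{-L_n/4}\le n^{4d+5-K/4}=n^{-\theta-2}.\qedhere
\]
\end{proof}

On $\Omega_n$, every $D\in\cD$ satisfies
\begin{gather}
P_n(D)=0\ \Longrightarrow\ P(D)\le L_n/n,\label{empty}\\
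\Lambda_n(D)^2\le4L_nP(D)+L_n^2/n.\label{local}
\end{gather}
The first is immediate. For the second, the right side of \eqref{omega} equals $2L_nP(D)+L_n\Lambda_n(D)/\sqrt n$, whose last term is at most $\frac12\Lambda_n(D)^2+\frac12L_n^2/n$.

\subsection{Proof of the main theorem}

\paragraph{Step I} \textit{(Half-spaces).}
We show that if $N$ is large, depending only on $(d,\theta)$, and $\log\log N\le t\le\log N$, then with probability at least $1-e^{-\theta t}$,
\begin{equation}\label{global}
\Omega_n\text{ occurs and }\|\Lambda_n\|_{\cH}\le\sqrt{Kt}\quad\text{for all }N\le n\le2N.
\end{equation}

Let $k=\lceil(\log N)^2\rceil$. As $\P(\Omega_k)>0$, we can fix nonrandom points $x_1,\dots,x_k$ whose empirical measure satisfies \eqref{empty} at sample size $k$. For each subset of these points cut out by a half-space, choose one such half-space. By Lemma \ref{count} the resulting nonrandom family $\cH_N$ has size at most
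\[
(k+1)^{d+1}\le(\log N)^{3d+3}\le e^{(3d+3)t}.
\]
Given $H\in\cH$, take $H'\in\cH_N$ cutting out the same subset. The sets $H\setminus H'$ and $H'\setminus H$ contain no $x_i$, so each has mass at most $L_k/k$. For large $N$ this is at most $1/L_{2N}$, because $L_kL_{2N}/k=O(\log\log N/\log N)$. Applying \eqref{local} to both sets gives, on $\Omega_n$ and for $N\le n\le2N$,
\begin{equation}\label{net}
\|\Lambda_n\|_{\cH}\le\|\Lambda_n\|_{\cH_N}+2\sqrt{4+L_n^2/n}\le\|\Lambda_n\|_{\cH_N}+5.
\end{equation}

Put $z=\frac12\sqrt{Kt}$, so that $z\ge5$ for large $N$. For a fixed $H$, Hoeffding's inequality \eqref{hoef} gives
\[
\P\Big(\max_{N\le n\le2N}|\Lambda_n(H)|\ge z\Big)
\le\P\Big(\max_{n\le2N}\sqrt n\,|\Lambda_n(H)|\ge z\sqrt N\Big)\le2e^{-Kt/4}.
\]
By \eqref{net}, Proposition \ref{rel} and a union bound, \eqref{global} fails with probability at most
\[
2e^{(3d+3-K/4)t}+(N+1)N^{-\theta-2}\le4e^{-(\theta+1)t}\le e^{-\theta t}.
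\]

\paragraph{Step II} \textit{(Inversion).}
For $1\le t\le\log n$ put
\[
\lambda=\sqrt{Kt},\qquad\gamma=\frac{2\lambda}{m\sqrt n},\qquad
\eta=\sqrt n\,\rho(\gamma)+\frac{4\sqrt{\lambda L_n}}{n^{1/4}}.
\]
By \cond{2},
\[
\frac\eta\lambda\le\frac{2\rho(\gamma)}{m\gamma}+\frac{4\sqrt{L_n}}{n^{1/4}}\longrightarrow0
\]
uniformly in $t$. Take $n$ so large that $2\eta<\lambda$ for all these $t$ and $L_n\le\sqrt n$. We show that on the event $\Omega_n\cap\{\|\E_n\|_{\Sd\times\Delta}\le\lambda\}$,
\begin{equation}\label{det}
R_n\le\frac{2\eta}{m}
=\frac2m\left(\sqrt n\,\rho\Big(\frac2m\sqrt{\frac{Kt}{n}}\Big)+4K^{3/4}\frac{(\log n)^{1/2}t^{1/4}}{n^{1/4}}\right).
\end{equation}

Fix $(u,\alpha)$ and drop it from $Y$, $Y_n$, $h$ and $\E_n$. For $|s|<2\lambda$ let $y(s)=Y+s/(h\sqrt n)$. Then $|y(s)-Y|<\gamma$, so
\begin{equation}\label{taylor}
\big|\sqrt n\big(F_u(y(s))-\alpha\big)-s\big|\le\sqrt n\,\rho(\gamma)\le\lambda.
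\end{equation}
Thus the band between $H(u,Y)$ and $H(u,y(s))$, which belongs to $\cD$, has mass at most $3\lambda/\sqrt n$. By \eqref{local},
\[
\big|\Lambda_n(H(u,y(s)))-\E_n\big|\le\Big(\frac{12\lambda L_n}{\sqrt n}+\frac{L_n^2}{n}\Big)^{1/2}\le\frac{4\sqrt{\lambda L_n}}{n^{1/4}}.
\]
Adding the first inequality of \eqref{taylor} gives
\[
\big|\sqrt n\big(F_{n,u}(y(s))-\alpha\big)-(s+\E_n)\big|\le\eta\quad\text{for all }|s|<2\lambda.
\]
The two values $s_\pm=-\E_n\pm2\eta$ lie in this range, hence
\[
F_{n,u}(y(s_-))<\alpha<F_{n,u}(y(s_+)).
\]
By monotonicity $y(s_-)\le Y_n\le y(s_+)$, that is, $|h\sqrt n(Y_n-Y)+\E_n|\le2\eta$. Dividing by $h\ge m$ proves \eqref{det}.

\paragraph{Step III} \textit{(Tail bound).}
Let $c_\theta=\max(1,\,4K/m^2,\,11K^{3/4}/m)$. The right side of \eqref{det} is smaller than $c_\theta a_n(c_\theta t)$. Since $\|\E_n\|_{\Sd\times\Delta}\le\|\Lambda_n\|_{\cH}$, Step I with $N=n$ and Step II give \eqref{tail}.

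\paragraph{Step IV} \textit{(Almost sure bounds).}
Apply Step I with $\theta=2$, $N=2^j$ and $t=\log\log N$, so that $K=16d+36$. The failure probabilities are at most $(j\log2)^{-2}$, which is summable. By the Borel--Cantelli lemma, almost surely for all large $n$, $\Omega_n$ occurs and $\|\Lambda_n\|_{\cH}\le\sqrt{K\log\log n}$. Step II with $t=\log\log n$ then gives
\[
R_n\le\frac2m\Big(\sqrt n\,\rho(\gamma_n)+4K^{3/4}b_n\Big),\qquad
\gamma_n=\frac2m\sqrt{\frac{K\log\log n}{n}}.
\]
Here $\log(1/\gamma_n)\sim\frac12\log n$ and $\log\log(1/\gamma_n)\sim\log\log n$. Hence $\sqrt n\,\rho(\gamma_n)$ is $o(1)$ under \cond{2} and $o(b_n)$ under \cond{3}. This proves \eqref{as0} and \eqref{rate}.\qed

\subsection{Proof of Proposition \ref{lower}}

Let $k=\lceil\sqrt{n\log n}\rceil$, $\ell=n^{1/4}(\log n)^{3/4}$ and $y=\frac12+(k+\ell)/n$. The expected numbers of observations in $[0,\frac12]$, $(\frac12,y]$ and $(y,1]$ are $n/2$, $k+\ell$ and $n/2-k-\ell$. Let $A$ be the event that the observed numbers are $n/2-k$, $k-1$ and $n/2+1$.

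On $A$ we have $\E_n(1,\frac12)=-k/\sqrt n$. Also $F_{n,1}(y)<\frac12$, so $Y_n(1,\frac12)\ge y$. Therefore
\[
R_n\ge\frac{k+\ell}{\sqrt n}-\frac{k}{\sqrt n}=n^{-1/4}(\log n)^{3/4}.
\]
By \eqref{types}, $\P(A)\ge(n+1)^{-3}e^{-\chi}$, where
\[
\chi=\frac{k^2}{n/2}+\frac{(\ell+1)^2}{k+\ell}+\frac{(k+\ell+1)^2}{n/2-k-\ell}=(5+o(1))\log n.
\]
So $\P(A)>n^{-9}$ for large even $n$.\qed

\section{Appendix}

\subsection{Counting half-spaces}

The next lemma is a crude form of a classical count; see \cite{Cov}.

\begin{lemma}\label{count}
Half-spaces cut out at most $(k+1)^{d+1}$ subsets of any $k$ points $x_1,\dots,x_k$ of $\R^d$.
\end{lemma}

\begin{proof}
Affine functions $g_1,\dots,g_k$ on $\R^p$ partition it into convex cells, according to which of the inequalities $g_i\le0$ hold. Let $s(k,p)$ be the largest possible number of nonempty cells, so that $s(0,p)=s(k,0)=1$. If $g_k$ splits a cell of $g_1,\dots,g_{k-1}$, then $\{g_k=0\}$ is a hyperplane meeting that cell. Hence $s(k,p)\le s(k-1,p)+s(k-1,p-1)$, and by induction $s(k,p)\le k^p+k^{p-1}\le(k+1)^p$. Apply this to $g_i(u,y)=\langle x_i,u\rangle-y$ with $p=d+1$.
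\end{proof}

\begin{remark}\label{meas}
Choose rational $u_j,y_j$ with $|u_j-u|\le j^{-2}$ and $1/j\le y_j-y\le2/j$. The indicators of $\{x:\langle x,u_j\rangle\le y_j\}$ converge pointwise to that of $H(u,y)$. So the suprema over $\cH$ and $\cD$ in Section 4 are suprema over countable subclasses, and are measurable. Each bound on $R_n$ is proved on an event defined by such suprema or by finitely many counts, so \eqref{tail} holds also in outer probability.
\end{remark}

\subsection{Tools used in the proofs}

\paragraph{Hoeffding's maximal inequality \cite{Hoe}.}
Let $\xi_1,\dots,\xi_N$ be independent with values in $[0,1]$, and let $S_n=\sum_{i\le n}(\xi_i-\Ex\xi_i)$. For $x>0$,
\begin{equation}\label{hoef}
\P\Big(\max_{n\le N}|S_n|\ge x\Big)\le2e^{-2x^2/N}.
\end{equation}
This is Doob's inequality for $e^{\pm sS_n}$, with $\Ex e^{\pm sS_N}\le e^{Ns^2/8}$ and $s=4x/N$.

\paragraph{A multinomial lower bound \cite[Theorem 11.1.4]{CT}.}
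This is used only for the counterexample. Let $(Z_1,Z_2,Z_3)$ be multinomial with $n$ trials and means $\mu_i>0$. For positive integers $n_i$ with sum $n$,
\begin{equation}\label{types}
\begin{split}
\P(Z_i=n_i,\ i=1,2,3)&\ge(n+1)^{-3}\exp\Big(-\sum_in_i\log\frac{n_i}{\mu_i}\Big)\\
&\ge(n+1)^{-3}\exp\Big(-\sum_i\frac{(n_i-\mu_i)^2}{\mu_i}\Big).
\end{split}
\end{equation}
The first inequality is the cited theorem, and the second follows from $\log x\le x-1$.

\begin{thebibliography}{99}

\bibitem{AC} A. Ahidar-Coutrix. Bahadur--Kiefer theory for the sliced quantile process. arXiv:2612.23403, 2026.

\bibitem{AB} A. Ahidar-Coutrix and P. Berthet. Convergence of multivariate quantile surfaces. arXiv:1607.02604, 2016.

\bibitem{Alex} K. S. Alexander. Probability inequalities for empirical processes and a law of the iterated logarithm. \textit{Ann. Probab.}, 12:1041--1067, 1984.

\bibitem{AST} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \textit{Discrete Appl. Math.}, 47:207--217, 1993.

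\bibitem{Bah} R. R. Bahadur. A note on quantiles in large samples. \textit{Ann. Math. Statist.}, 37:577--580, 1966.

\bibitem{Cat} O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

\bibitem{Cov} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \textit{IEEE Trans. Electron. Comput.}, 14:326--334, 1965.

\bibitem{CT} T. M. Cover and J. A. Thomas. \textit{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{Dud} R. M. Dudley. Central limit theorems for empirical measures. \textit{Ann. Probab.}, 6:899--929, 1978.

\bibitem{Gho} J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \textit{Ann. Math. Statist.}, 42:1957--1961, 1971.

\bibitem{HW} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \textit{Discrete Comput. Geom.}, 2:127--151, 1987.

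\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KD} J. Kuelbs and R. M. Dudley. Log log laws for empirical measures. \textit{Ann. Probab.}, 8:405--418, 1980.

\bibitem{Por} F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. \textit{Theory of Pattern Recognition} (in Russian). Nauka, Moscow, 1974.

\end{thebibliography}

\end{document}
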